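# A Randomized Trial Relaxes the Product-Rate Condition on Real-World Data: Sharp Limits for Linear Treatment Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a linear treatment effect function with $p$ coefficients from a trial of size $m$ and a real-world sample of size $n\ge m$. Outcomes are bounded, the design has bounded leverage, and $m\gtrsim p\log n$. The real-world propensity score and outcome mean are known only through fixed fits with $L^2$ errors $r_e$ and $r_\mu$. We construct an estimator whose mean square error is of order at most $p/n$ plus the triple product $r_er_\mu(p/m)^{1/2}$, up to a logarithm. For localized designs, such as subgroups, we determine the minimax rate, including the logarithm. When $m\asymp n$, $p^2=o(n)$ and the fits are consistent, the efficiency bound for total mean square error is attainable if and only if $r_er_\mu=o\{(p/n)^{1/2}\}$, whether or not the design is localized. Yang, Gao, Zeng and Wang assume $r_er_\mu=o(n^{-1/2})$. In a subgroup example between these thresholds, their elastic estimator asymptotically gains nothing over the trial alone, however it is tuned. The lower bounds assume an atomless covariate law and compatible mean and variance fits.

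## 1 Introduction

Tailoring treatment to patients requires an estimate of the heterogeneity of treatment effect (HTE). A randomized trial (RT) identifies the HTE by design, but its precision deteriorates as effect modifiers are added. Real-world (RW) data are plentiful, but using them requires adjustment for confounding. Even when every confounder is recorded, the adjustment relies on estimated nuisance functions and leaves some bias.

Yang, Gao, Zeng and Wang (2023) combine the two sources through the semiparametric efficient score. For fixed $p$, their pooled estimator is efficient if the $L^2$ errors of the fitted propensity score and outcome mean satisfy
$$r_er_\mu=o(n^{-1/2}).\tag{1}$$
Their elastic estimator tests the RW score for bias and then keeps or discards the whole RW sample. We ask how far (1) can be weakened when a trial is available, and whether an all-or-nothing decision makes the best use of the trial.

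For scalar targets, existing results leave little room for improvement. Balakrishnan, Kennedy and Wasserman (2023) introduced structure-agnostic lower bounds, in which only the accuracy of the nuisance fits is known. Their results, and those of Jin and Syrgkanis (2025) and Jin, Mackey and Syrgkanis (2025), show that the second-order remainder cannot be removed. Gu et al. (2026) and Hu and Simchi-Levi (2026) refine this theory by separating a learner's approximation and stochastic errors. With a trial and a scalar bias, Chen, Zhang and Ye (2021) show that the better of the trial-only and pooled estimators is minimax. For effect functions from a single source, Foster and Syrgkanis (2023) give orthogonal-learning upper bounds, and Kennedy et al. (2024) and Liu and Neykov (2026) give minimax rates under smoothness.

We show that the answer changes when there is both a trial and a vector of effect modifiers. A product of two $L^2$ errors controls the conditional bias of the RW score in $L^1$. A bias that is small in $L^1$ can be large in $L^2$ only by concentrating on a small part of the population, and there the trial can detect it. For linear HTE models with bounded outcomes, bounded leverage and fixed nuisance fits, we obtain four results.

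1. A corrected pooled estimator has excess risk governed by the triple product $r_e\cdot r_\mu\cdot(p/m)^{1/2}$. The third factor is the error of the trial-only estimator. A data-driven version attains the same order in probability (Theorem 1).
2. For localized designs, the resulting rate is minimax. It can be smaller than the minimax risk of either source alone by a factor of order $(p/\log p)^{1/2}$ (Theorem 2).
3. When $m\asymp n$, $p^2=o(n)$ and the fits are consistent, (1) can be weakened by exactly the factor $p^{1/2}$ without losing efficiency (Theorem 3).
4. In a subgroup design, giving the RW sample a single data-dependent weight can forfeit the entire gain (Proposition 1).

The closest methods use trusted data to correct a coefficient bias that is assumed sparse or small in $\ell_1$ (Bastani, 2021; Li, Cai and Li, 2022). For subgroups, our rate has the form of the $\ell_1$-ball rate of Donoho and Johnstone (1994). Here no sparsity is assumed, and for a general design the bias need not be sparse in any basis. The lower bounds hold with no unmeasured confounding at all. Our proofs borrow Gaussian smoothing from Catoni and Giulini (2017), the selection rule of Lepski (1990), and the random-sign mixtures of Robins et al. (2009) and the structure-agnostic literature.

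Section 2 gives the setup. Section 3 constructs the estimator, Section 4 shows its optimality, and Section 5 discusses limitations. Proofs are in the supplementary material after the references.

## 2 Basic setup

### 2.1 Notation, the HTE, and two data sources

Let $A\in\{0,1\}$ be the treatment and $Y\in[0,1]$ the outcome. The covariates $X$ determine a vector $Z\in\mathbb R^p$ of effect modifiers, and the HTE is $\tau(Z)=Z^{\mathsf T}\psi_0$. Write $H_\psi=Y-AZ^{\mathsf T}\psi$.

The RT sample ($\delta=1$, index set $\mathcal A$, size $m$) and the RW sample ($\delta=0$, index set $\mathcal B$, size $n\ge3$) are independent i.i.d. samples. In source $\delta$, the covariate law is $Q_\delta$ and the propensity score is $e_\delta(X)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q(Q_0)$ norm.

The analyst has fitted propensity scores $\hat e_\delta$, with $\hat e_1=e_1$, fitted control means $\hat\mu_\delta$, and fitted inverse variances $w_\delta$. These are fixed functions of $X$, as when they are trained on separate data.

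**Assumption 1 (design and fits).** For a constant $K\ge4$ and $\delta=0,1$:

(i) $|Z|^2\le Kp$ and $K^{-1}I\preceq E(ZZ^{\mathsf T}\mid\delta)\preceq KI$;

(ii) $\hat e_\delta\in[2/K,1-2/K]$, $\hat\mu_\delta\in[0,1]$ and $w_\delta\in[1/K,K]$;

(iii) $C_0\,p\log n\le m\le n$, where $C_0=C_0(K)$ is sufficiently large.

Constants $c,C,C_1$ are positive and depend only on $K$. Under (i), the loss $|\hat\psi-\psi_0|^2$ is equivalent to the integrated squared error of the HTE. The supports of $Q_0$ and $Q_1$ need not overlap.

Call the design *localized* if there are $p'\ge p/K$ unit vectors $v_j$ such that the functions $\phi_j=Z^{\mathsf T}v_j$ are nonzero on disjoint sets, each of $Q_0$-probability at most $K/p$.

**Example 1 (subgroups).** Let a label $G$ be uniform on $\{1,\dots,p\}$ in both sources, and let $Z_j=p^{1/2}\mathbf 1(G=j)$. This design is localized. So are normalized piecewise polynomial and B-spline bases of fixed degree on a regular grid, when the covariate densities are bounded above and below.

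### 2.2 The remainder of the RW score

**Assumption 2 (RT validity and RW positivity).** $E(H_{\psi_0}\mid A,X,\delta=1)=\mu_1(X)$. In the RW population, $|Z^{\mathsf T}\psi_0|\le1$ and $e_0\in[1/K,1-1/K]$.

**Assumption 3 (RW comparability and accuracy).** $E(H_{\psi_0}\mid A,X,\delta=0)=\mu_0(X)$. For given $r_e,r_\mu\in(0,1]$,
$$\|e_0-\hat e_0\|_2\le r_e,\qquad \|\mu_\delta-\hat\mu_\delta\|_{L^2(Q_\delta)}\le r_\mu\quad(\delta=0,1).$$

The two conditional mean restrictions follow from the transportability and ignorability assumptions of Yang et al. (2023). With the covariate laws and fits held fixed, let $\mathcal P$ be the class of laws satisfying Assumptions 2 and 3. Put
$$r=r_er_\mu,\qquad r_{\min}=\min(r_e,r_\mu),\qquad r_{\max}=\max(r_e,r_\mu).$$

The estimated score is
$$\hat S_\psi=Zw_\delta(A-\hat e_\delta)(H_\psi-\hat\mu_\delta).$$
Setting its sum over $\mathcal A$ to zero gives $\hat\psi_{\rm rt}$, and setting its sum over $\mathcal A\cup\mathcal B$ to zero gives $\hat\psi_{\rm eff}$. The score is unbiased in the trial. In the RW sample, its conditional mean at $\psi_0$ is $Zw_0g(X)$, where
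$$g(X)=E\{(A-\hat e_0)(H_{\psi_0}-\hat\mu_0)\mid X,\delta=0\}.$$
Assumption 2 gives $|g|\le2$. Under Assumption 3, $g=(e_0-\hat e_0)(\mu_0-\hat\mu_0)$, so
$$\|g\|_1\le r,\qquad\|g\|_2\le r_{\min}.\tag{2}$$

Let a subscript $i$ denote evaluation at subject $i$, and define
$$\hat J=\sum_{i\in\mathcal A\cup\mathcal B}w_iA_i(1-\hat e_i)Z_iZ_i^{\mathsf T},\qquad \eta=\frac1n\sum_{i\in\mathcal B}w_ig_iZ_i,$$
$$\epsilon_i=w_i\{(A_i-\hat e_i)(H_{\psi_0,i}-\hat\mu_i)-(1-\delta_i)g_i\}.$$
The $\epsilon_i$ are bounded and have mean zero given the covariates, and
$$\hat\psi_{\rm eff}-\psi_0=\hat J^{-1}\Big(\sum_iZ_i\epsilon_i+n\eta\Big).\tag{3}$$
Up to scaling, $\eta$ is the sample version of the local parameter of Yang et al. (2023).

**Remark 1 (weak hidden confounding).** Suppose Assumption 3 holds only after adding a latent variable $U$ to $X$, with errors measured against $e_0(X,U)$ and $\mu_0(X,U)\in[0,1]$. Then $g$ is the conditional mean of the same product given $X$, and (2) follows from Jensen's inequality. Theorems 1 and 2 therefore cover this larger model too. It limits a confounder by the variation it explains, as in Cinelli and Hazlett (2020).

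## 3 Trial-corrected integrative analysis

### 3.1 Estimating the concentrated part of the bias

Let $\tilde\psi$ be the least squares coefficient of $(A-e_1)Y/\{e_1(1-e_1)\}$ on $Z$ in the trial. Form the RW residuals
$$R_i=w_i(A_i-\hat e_i)(H_{\tilde\psi,i}-\hat\mu_i),\qquad i\in\mathcal B.$$
The average $n^{-1}\sum_{\mathcal B}(u^{\mathsf T}Z_i)R_i$ estimates $u^{\mathsf T}\eta$, but it carries all the noise of the trial. We split the instrument $u^{\mathsf T}Z$ into a bounded part and an excess. By (2), the bounded part contributes little bias, so only the excess needs correcting.

Let $\mathcal S$ consist of $\infty$ and the numbers $1,2,4,\dots$ that do not exceed $p^{1/2}$. Write $\operatorname{soft}_t(y)=\operatorname{sgn}(y)(|y|-t)_+$. For finite $s\in\mathcal S$ and a unit vector $u$, set
$$t_s=2s(\log s)^{1/2},\qquad f_{s,u}(z)=E_\theta\operatorname{soft}_{t_s}(\theta^{\mathsf T}z),\qquad\theta\sim N\Big(u,\frac{s^2}{Kp}I\Big).$$
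Put $t_\infty=\infty$ and $f_{\infty,u}=0$. Let $\hat\eta_s$ be the least-norm minimizer over $\eta'\in\mathbb R^p$ of
$$\sup_{|u|=1}\Big|u^{\mathsf T}\eta'-\frac1n\sum_{i\in\mathcal B}f_{s,u}(Z_i)R_i\Big|.\tag{4}$$

Let $\Pi$ be the projection onto the ball $\{|\psi|\le K^{1/2}\}$, which contains $\psi_0$. The corrected estimator and its oracle counterpart are
$$\hat\psi_s=\Pi(\hat\psi_{\rm eff}-n\hat J^{-1}\hat\eta_s),\qquad\hat\psi^\circ=\Pi(\hat\psi_{\rm eff}-n\hat J^{-1}\eta).$$
Both are set to zero if a required inverse does not exist. At $s=1$ we have $f_{1,u}(z)=u^{\mathsf T}z$, and the whole estimated bias is subtracted. At $s=\infty$ nothing is subtracted.

### 3.2 Adaptive selection of $s$

Fix $\kappa\ge1$. For finite $s$, put $\nu_s=C_1\{(p/s^2+\kappa)/m\}^{1/2}$, with $C_1$ from Lemma S2. Let $\hat s$ be the largest $s\in\mathcal S$ such that
$$|\hat\eta_s-\hat\eta_{s'}|\le8\nu_{s'}\quad\text{for all }s'\in\mathcal S\text{ with }s'<s.$$
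This rule does not use $r_e$ or $r_\mu$.

### 3.3 Risk bounds

For $a_1,a_2>0$, define
$$\mathcal E(a_1,a_2)=\min\left[\frac pm,\ \ pa_1^2,\ \ a_2^2,\ \ a_1\Big\{\frac pm\log\Big(3+\frac p{ma_1^2}\Big)\Big\}^{1/2}\right].$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Assumption 3 may fail. Let $\|g\|_1\le a_1$ and $\|g\|_2\le a_2\le2$, and write $\mathcal E=\mathcal E(a_1,a_2)$.

(a) $E|\hat\psi^\circ-\psi_0|^2\le Cp/n$.

(b) For some $s\in\mathcal S$ determined by $(p,m,a_1,a_2)$,
$$E|\hat\psi_s-\hat\psi^\circ|^2\le C(\mathcal E+a_2^2p/n+n^{-2}).$$

(c) There is an event $\Omega_\kappa$ of probability at least $1-\exp(-\kappa)-n^{-2}$ such that
$$E\big(|\hat\psi_{\hat s}-\hat\psi^\circ|^2\mathbf 1_{\Omega_\kappa}\big)\le C\{\min(\kappa\mathcal E,\ \mathcal E+\kappa/m)+a_2^2p/n\}.$$

Since $\mathcal E\le p/m$, for fixed $\kappa$ the adaptive estimator keeps the trial-only order on $\Omega_\kappa$ under arbitrary confounding. Under Assumption 3, we may take $(a_1,a_2)=(r,r_{\min})$, and the last term of $\mathcal E$ is the triple product.

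**Remark 2 (computation).** Problem (4) is convex, but we do not claim that its supremum can be evaluated quickly. A linear program attains the triple product with $\log n$ in place of the sharp logarithm; see Section S1.4.

## 4 Limits of integrative analysis

The lower bounds need two further conditions.

**Assumption 4.** $Q_0$ has no atoms, and $1/w_\delta\le\hat\mu_\delta(1-\hat\mu_\delta)$ for $\delta=0,1$.

The first condition holds if $X$ has one continuous component; $Z$ may be discrete. The second says that the fitted mean and variance belong to some distribution on $[0,1]$. If it holds with equality, all our constructions have binary outcomes.

### 4.1 The minimax rate

**Theorem 2.** Suppose Assumptions 1 and 4 hold and the design is localized. Then, with constants depending only on $K$,
$$\inf_{\hat\psi}\sup_{\mathcal P}E|\hat\psi-\psi_0|^2\asymp\frac pn+\min\left[\frac pm,\ pr^2,\ r_{\min}^2,\ r\Big\{\frac pm\log\Big(3+\frac p{mr^2}\Big)\Big\}^{1/2}\right].$$
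For comparison, estimators using only the RT sample have maximum risk at least $cp/m$. Those using only the RW sample have maximum risk at least $c\min(pr^2,r_{\min}^2)$.

**Example 2.** Let $r_e=r_\mu=m^{-1/4}$, $2\le p\le m^{1/2}$ and $n\ge mp^{1/2}$. Either source alone incurs risk at least $cp/m$. Together they have minimax risk of order $(p\log p)^{1/2}/m$.

### 4.2 A necessary and sufficient condition for efficiency

Efficiency also requires consistent weights. Let $\sigma_\delta^2(a,X)=\operatorname{var}(Y\mid A=a,X,\delta)$. For $\varepsilon_n\ge2r_\mu$, let $\mathcal P^*$ consist of the laws in $\mathcal P$ such that, for $a,\delta\in\{0,1\}$,
$$\sigma_\delta^2(a,\cdot)\ge\frac1{2K},\qquad\|\sigma_\delta^2(a,\cdot)-1/w_\delta\|_{L^2(Q_\delta)}\le\varepsilon_n.$$
Define
$$\mathcal I_\delta=E\{w_\delta\hat e_\delta(1-\hat e_\delta)ZZ^{\mathsf T}\mid\delta\},\qquad V=(m\mathcal I_1+n\mathcal I_0)^{-1}.$$
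If $r_e,\varepsilon_n\to0$, the trace of the semiparametric efficiency bound is $\{1+o(1)\}\operatorname{tr}V$ uniformly over $\mathcal P^*$ (Section S3.1). We therefore call an estimator sequence *efficient* if
$$\limsup_{n\to\infty}\ \sup_{\mathcal P^*}\frac{E|\hat\psi-\psi_0|^2}{\operatorname{tr}V}\le1.$$

**Theorem 3.** Suppose Assumptions 1 and 4 hold with $K$ fixed. The design need not be localized. Let $m\asymp n$, $p^2=o(n)$, $r_e\to0$ and $2r_\mu\le\varepsilon_n\to0$. An efficient estimator exists if and only if
$$r_er_\mu=o\{(p/n)^{1/2}\}.\tag{5}$$
Under (5), the estimator of Theorem 1(b) is efficient. If also $p\to\infty$, the adaptive estimator with $\kappa=p^{1/2}$ satisfies $|\hat\psi_{\hat s}-\hat\psi^\circ|^2=o_P(\operatorname{tr}V)$ uniformly over $\mathcal P^*$. These two conclusions need only $p\log n=o(n)$ in place of $p^2=o(n)$.

For fixed $p$, the theorem shows that (1) cannot be improved, even with a trial. For $p\asymp n^{2/5}$, it allows $r_e=r_\mu=n^{-1/6}$. With these same fits and a localized design, the RW sample alone has risk at least $cn^{-1/3}$, far above $p/n\asymp n^{-3/5}$.

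A bound on $\|g\|_2$ of order $o\{(p/n)^{1/2}\}$, which $L^4$ nuisance rates could supply, would make correction unnecessary. Theorem 3 shows that with a trial, $L^2$ rates suffice.

### 4.3 The cost of a single borrowing weight

**Proposition 1.** Consider Example 1 under Assumptions 1 and 4, with $K$ fixed. Let $p\to\infty$, $r_{\max}\to0$ and $\min(pr^2,r_{\min}^2)/(p/m)\to\infty$. There is a sequence of laws in $\mathcal P^*$ with the following property. For any data-dependent $\lambda\ge0$, let $\hat\psi^{(\lambda)}$ be either $(1-\lambda)\hat\psi_{\rm rt}+\lambda\hat\psi_{\rm eff}$ or the root of
$$\sum_{i\in\mathcal A}\hat S_{\psi,i}+\lambda\sum_{i\in\mathcal B}\hat S_{\psi,i}=0.$$
Then
$$|\hat\psi^{(\lambda)}-\psi_0|\ge\{1-o_P(1)\}\,|\hat\psi_{\rm rt}-\psi_0|.$$

This covers the elastic estimator with any fixed or selected threshold, its versions with smooth or p-value weights, and scalar Stein-type combinations. The hypotheses hold when $m\asymp n$, $p\asymp n^{2/5}$ and $r_e=r_\mu=n^{-1/6}$. In that case these rules asymptotically gain nothing from unconfounded RW data, while $\hat\psi_s$ is efficient.

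## 5 Concluding remarks

Besides checking the RW data, a trial can repair the part of their bias that an $L^2$ guarantee leaves uncontrolled. With comparable sample sizes and $p^2=o(n)$, this repair is worth exactly a factor $p^{1/2}$ in the product-rate condition.

The results concern total mean square error in a linear model, and do not give confidence intervals for individual coefficients. The adaptive guarantee holds on an event of high probability, while the unconditional risk bound uses the error levels. For designs that are not localized, we determine the efficiency threshold but not the whole minimax rate. Finally, the lower bounds use no information about the nuisance functions beyond the accuracy of fixed fits. Known smoothness or sparsity may permit weaker conditions.

---

# Supplementary material

## S1 Technical details for the corrected estimator

### S1.1 Concentration of the design

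Write $\hat J=\hat J_1+\hat J_0$ for the RT and RW contributions, and let $J=E\hat J$. Let $\Omega_X$ be the event that both empirical matrices $m^{-1}\sum_{\mathcal A}Z_iZ_i^{\mathsf T}$ and $n^{-1}\sum_{\mathcal B}Z_iZ_i^{\mathsf T}$ have all eigenvalues in $[1/(2K),2K]$.

**Lemma S1.** There is an event $\Omega\subset\Omega_X$ with probability at least $1-n^{-2}$ on which the eigenvalues of $\hat J_1/m$ and $\hat J_0/n$ lie in $[c,C]$, and $\|\hat J-J\|\le C(np\log n)^{1/2}$.

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012). If $M_i$ are independent, centered, symmetric $p\times p$ matrices with $\|M_i\|\le L$ and $\|\sum EM_i^2\|\le v$, then
$$P\Big(\Big\|\sum M_i\Big\|\ge y\Big)\le2p\exp\{-y^2/(2v+2Ly/3)\}.$$
Each of the four sums in question has $N\in\{m,n\}$ positive semidefinite terms. Each term has norm at most $Cp$ and a mean with eigenvalues in $[c,C]$. After centering, we may take $L=Cp$ and $v=CNp$. All four deviations are therefore at most $C(Np\log n)^{1/2}$ with probability at least $1-n^{-2}$. This bound is at most $CC_0^{-1/2}N$, and a large $C_0$ gives the eigenvalue bounds. ∎

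### S1.2 A uniform bound for the noise

Put
$$\xi_i=R_i-w_ig_i=\epsilon_i-w_iA_i(1-\hat e_i)Z_i^{\mathsf T}(\tilde\psi-\psi_0),\qquad N_s=\sup_{|u|=1}\Big|\frac1n\sum_{i\in\mathcal B}f_{s,u}(Z_i)\xi_i\Big|.$$

**Lemma S2.** Condition on all covariates and suppose $\Omega_X$ holds. For every finite $s\in\mathcal S$ and $\kappa\ge0$,
$$P\big[N_s>C_1\{(p/s^2+\kappa)/m\}^{1/2}\big]\le\exp(-p/s^2-\kappa).$$
Consequently, $EN_s^2\le Cp/(ms^2)$.

*Proof.* We first show that, for all $\gamma\in\mathbb R^n$,
$$E\exp(\gamma^{\mathsf T}\xi)\le\exp(Cn|\gamma|^2/m).\tag{S1}$$
The responses defining $\tilde\psi$ are bounded by $K$ and have conditional mean $Z^{\mathsf T}\psi_0$. Hoeffding's lemma gives
$$E\exp\{v^{\mathsf T}(\tilde\psi-\psi_0)\}\le\exp(K^3|v|^2/m).$$
Hold the RW data fixed and apply this with $v=-\sum_{\mathcal B}\gamma_iw_iA_i(1-\hat e_i)Z_i$, for which $|v|^2\le2K^3n|\gamma|^2$. The remaining factor satisfies $E\exp(\sum_{\mathcal B}\gamma_i\epsilon_i)\le\exp(C|\gamma|^2)$, again by Hoeffding's lemma. Since $m\le n$, (S1) follows.

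Next define
$$F(\theta)=\frac1n\sum_{i\in\mathcal B}\operatorname{soft}_{t_s}(\theta^{\mathsf T}Z_i)\xi_i,\qquad D(\theta)=\frac1n\sum_{i\in\mathcal B}\operatorname{soft}_{t_s}(\theta^{\mathsf T}Z_i)^2.$$
Let $\rho_u=N\{u,s^2I/(Kp)\}$. For a standard normal variable $\mathcal N$ with density $\varphi$, and $y\ge0$,
$$E(|\mathcal N|-y)_+^2=2\int_0^\infty v^2\varphi(v+y)\,dv\le\exp(-y^2/2).$$
Under $\rho_u$, the variable $(\theta-u)^{\mathsf T}Z_i$ is centered normal with variance at most $s^2$. Since $\operatorname{soft}_{t_s}$ is 1-Lipschitz,
$$\int\operatorname{soft}_{t_s}(\theta^{\mathsf T}Z_i)^2d\rho_u\le2(u^{\mathsf T}Z_i)^2+2s^2\exp\{-t_s^2/(2s^2)\}=2(u^{\mathsf T}Z_i)^2+2.$$
Thus $\int D\,d\rho_u\le4K+2$ for every unit vector $u$.

For $\lambda>0$, (S1) and Fubini's theorem show that
$$W=\int\exp\{\lambda F(\theta)-C\lambda^2D(\theta)/m\}\,d\rho_0(\theta)$$
has mean at most one. Jensen's inequality gives $\int h\,d\rho_u\le\mathrm{KL}(\rho_u\|\rho_0)+\log\int\exp(h)\,d\rho_0$, and here $\mathrm{KL}(\rho_u\|\rho_0)=Kp/(2s^2)$. Hence, simultaneously for all unit $u$,
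$$\frac1n\sum_{i\in\mathcal B}f_{s,u}(Z_i)\xi_i=\int F\,d\rho_u\le\frac{C\lambda}m+\frac{Kp/(2s^2)+\log W}\lambda.$$
Because $f_{s,-u}=-f_{s,u}$, the right side bounds $N_s$.

By Markov's inequality, $\log W\le p/s^2+\kappa$ except with the stated probability. Take $\lambda=\{m(p/s^2+\kappa)\}^{1/2}$ to obtain the tail bound. Integrating it over $\kappa$, and using $p/s^2\ge1$, gives the moment bound. ∎

### S1.3 Proof of Theorem 1

Off $\Omega$, every squared distance in the theorem is at most $4K$. That event therefore contributes at most $4Kn^{-2}$.

*Part (a).* By (3) and Lemma S1, $|\hat\psi^\circ-\psi_0|\le Cn^{-1}|\sum Z_i\epsilon_i|$ on $\Omega$. Also $E|\sum Z_i\epsilon_i|^2\le Cnp$.

*Part (b).* The map $y\mapsto y-\operatorname{soft}_t(y)$ is odd, 1-Lipschitz and bounded by $t$. Convolution with a centered normal law preserves these properties. Therefore
$$|u^{\mathsf T}z-f_{s,u}(z)|\le\min(t_s,|u^{\mathsf T}z|),$$
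and this also holds for $s=\infty$.

Let $\hat a_1=n^{-1}\sum_{\mathcal B}|g_i|$ and $\hat a_2^2=n^{-1}\sum_{\mathcal B}g_i^2$, and put
$$B_s=K\min\{t_s\hat a_1,\ (Kp)^{1/2}\hat a_1,\ (2K)^{1/2}\hat a_2\},$$
omitting the first term when $s=\infty$. On $\Omega_X$, the criterion (4) at $\eta'=\eta$ is at most $B_s+N_s$, where $N_\infty=0$. Its value at $\hat\eta_s$ is no larger. Hence, on $\Omega$,
$$|\hat\eta_s-\eta|\le2(B_s+N_s),\qquad|\hat\psi_s-\hat\psi^\circ|\le C|\hat\eta_s-\eta|.\tag{S2}$$
Since $E\hat a_1^2\le a_1^2+a_2^2/n$ and $E\hat a_2^2\le a_2^2$,
$$EB_s^2\le C\{\min(t_s^2a_1^2,pa_1^2,a_2^2)+a_2^2p/n\}.\tag{S3}$$

Put $M_s=\min(t_s^2a_1^2,pa_1^2,a_2^2)+p/(ms^2)$. By (S2), (S3) and Lemma S2, it remains to show that $\min_sM_s\le5\mathcal E$. The two ends of the grid give $M_1=p/m$ and $M_\infty=\min(pa_1^2,a_2^2)$.

For the last term $T$ of $\mathcal E$, let $\Theta=p/(ma_1^2)$, $\ell=\log(3+\Theta)$ and $s_*=(\Theta/\ell)^{1/4}$. Then
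$$T=\frac p{ms_*^2}=a_1^2s_*^2\ell.$$
If $s_*<1$, then $M_1\le T$. If $s_*>p^{1/2}$, then $M_\infty\le T$. Otherwise choose $s\in\mathcal S\cap(s_*/2,s_*]$. Since $4\log s\le\ell$, we have $t_s^2a_1^2\le T$ and $p/(ms^2)\le4T$. This proves (b).

*Part (c).* Let $\Omega_\kappa$ be the part of $\Omega$ on which $N_s\le\nu_s$ for all finite $s$. Lemma S2 and $\sum_{j\ge0}\exp(-4^j)<1$ give the stated probability. We work on this event.

The sequence $B_s$ is nondecreasing, with $B_1=0$. The sequence $\nu_s$ is decreasing, with $\nu_{2s}\ge\nu_s/2$. Let $s_0$ be the largest finite $s$ with $B_s\le\nu_s$. By (S2), $|\hat\eta_s-\eta|\le4\nu_s$ for all $s\le s_0$. Thus $\hat s\ge s_0$ and
$$|\hat\eta_{\hat s}-\eta|\le12\nu_{s_0}.$$
For $s\le s_0$, we have $\nu_{s_0}\le\nu_s$. For finite $s>s_0$, we have $B_s\ge B_{2s_0}>\nu_{s_0}/2$. So the error is at most $24(B_s+\nu_s)$ for every finite $s$.

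It is also at most $24B_\infty$. This is immediate if $B_\infty\ge\nu_{s_0}/2$. Otherwise $s_0$ is the largest finite grid point, and $|\hat\eta_\infty-\hat\eta_s|\le2B_\infty+4\nu_s\le8\nu_s$ for every finite $s$. Then $\hat s=\infty$ and (S2) applies.

Taking expectations and using (S3) bounds the left side of (c) by
$$C\Big[\min\Big\{M_\infty,\ \min_{s<\infty}M_s+\frac\kappa m\Big\}+\frac{a_2^2p}n\Big].$$
Finally, $\min_sM_s\le5\mathcal E$, and $M_s\ge1/m$ for finite $s$. These give both bounds in (c). ∎

### S1.4 A linear program

The following is a Dantzig selector (Candès and Tao, 2007) with the RW covariate vectors as its dictionary. Write $\eta(\gamma)=n^{-1}\sum_{\mathcal B}\gamma_iZ_i$ and $\lambda=C(p\log n/m)^{1/2}$. Let $\hat\gamma$ minimize $\sum|\gamma_i|$ subject to
$$\max_{i\in\mathcal B}|Z_i^{\mathsf T}\{\eta(R)-\eta(\gamma)\}|\le\lambda.$$
By (S1), Lemma S1 and a union bound, $\gamma_i=w_ig_i$ is feasible with probability at least $1-2n^{-2}$, for a large enough $C$. In that case $n^{-1}\sum|\hat\gamma_i|\le K\hat a_1$, and
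$$|\eta(\hat\gamma)-\eta|^2=\frac1n\sum_{i\in\mathcal B}(\hat\gamma_i-w_ig_i)Z_i^{\mathsf T}\{\eta(\hat\gamma)-\eta\}\le4K\hat a_1\lambda.$$
Since $E\hat a_1\le r$ under Assumption 3, this proves the claim in Remark 2.

## S2 Technical details for the minimax rate

### S2.1 Nuisance error can imitate a treatment effect

By Assumption 4, there is a law $F_\delta(dy\mid x)$ on $[0,1]$ with mean $\hat\mu_\delta(x)$ and variance $1/w_\delta(x)$. One such law mixes the Bernoulli law of that mean with a point mass at that mean. For $|\theta|\le1/(2K)$, define
$$F_\delta^\theta(dy\mid x)=\{1+\theta w_\delta(y-\hat\mu_\delta)\}F_\delta(dy\mid x).$$
The density factor lies in $[1/2,3/2]$. Direct calculation gives the following facts.

* The mean is $\hat\mu_\delta+\theta$.
* The variance is at least $1/(2K)$ and is within $2|\theta|$ of $1/w_\delta$.
* $\chi^2(F_\delta^{\theta'},F_\delta^\theta)\le2K(\theta'-\theta)^2$.
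* The Fisher information for $\theta$ is at most $w_\delta/(1-K|\theta|)$.

For a vector $\psi$ and a function $d(X)$, let $\bar P_{\psi,d}$ be the law of the two samples under which $A\mid X,\delta\sim\mathrm{Bernoulli}(\hat e_\delta)$ and $Y\mid A,X,\delta\sim F_\delta^\theta$, with
$$\theta=(A-\hat e_\delta)\{Z^{\mathsf T}\psi+(1-\delta)d(X)\}.$$
Under this law, the treatment contrast in the RW sample is biased by $d$. Put $\omega=r_{\min}/r_{\max}$ and $c_0=1/(4K)$.

**Lemma S3.** Suppose that, for $\delta=0,1$,
$$|Z^{\mathsf T}\psi|\le c_0,\qquad\|Z^{\mathsf T}\psi\|_{L^2(Q_\delta)}\le r_\mu/2,\qquad\|d\|_1\le r/4,\qquad\|d\|_\infty\le c_0^2\omega.$$
Then every estimator satisfies
$$E_{\bar P_{\psi,d}}|\hat\psi-\psi|^2\le\sup_{\mathcal P^*}E|\hat\psi-\psi_0|^2.$$

*Proof.* Define
$$\alpha=\hat e_0(1-\hat e_0)\operatorname{sgn}(d)(|d|r_e/r_\mu)^{1/2},\qquad\beta=(|d|r_\mu/r_e)^{1/2}.$$
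Then $|\alpha|,\beta\le c_0$, $\|\alpha\|_2\le r_e$, $\|\beta\|_2\le r_\mu/2$, and $\alpha\beta=\hat e_0(1-\hat e_0)d$.

For a sign function $\zeta(X)\in\{-1,1\}$, let $P_\zeta$ have the same trial law as $\bar P_{\psi,d}$. In its RW population, take
$$e_0=\hat e_0+\zeta\alpha,\qquad Y\mid A,X\sim F_0^{\zeta\beta+(A-\hat e_0)Z^{\mathsf T}\psi}.$$
Potential outcomes may be drawn independently of $A$ given $X$, so there is no hidden confounding. We have $\psi_0=\psi$ and
$$\mu_0-\hat\mu_0=\zeta\beta-\hat e_0Z^{\mathsf T}\psi,\qquad\mu_1-\hat\mu_1=-e_1Z^{\mathsf T}\psi.$$
In each source and arm, the tilt $\theta$ is at most $1/(2K)$ in absolute value and at most $r_\mu$ in $L^2$. The facts listed above therefore give $P_\zeta\in\mathcal P^*$.

At a fixed $x$, average the RW law over a fair sign $\zeta(x)$. The treatment probability becomes $\hat e_0$. Moreover,
$$E(\zeta\beta\mid A=1)=\frac{\alpha\beta}{\hat e_0}=(1-\hat e_0)d,\qquad E(\zeta\beta\mid A=0)=-\frac{\alpha\beta}{1-\hat e_0}=-\hat e_0d.$$
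Since $F_0^\theta$ is affine in $\theta$, the averaged law of $(A,Y)$ is exactly its law under $\bar P_{\psi,d}$.

Now partition the covariate space into $M$ cells of equal $Q_0$-probability, and give the cells independent fair signs. With probability at least $1-n^2/M$, the RW covariates fall in distinct cells, and their signs are then independent. The mixture of the laws $P_\zeta$ is thus within $n^2/M$ of $\bar P_{\psi,d}$ in total variation. Letting $M\to\infty$ proves the claim for a truncated loss. Monotone convergence removes the truncation. ∎

### S2.2 Proof of Theorem 2

The upper bound follows from (2) and Theorem 1(a,b).

*A testing bound.* Fix an integer $1\le k\le p'$ and $h>0$. Form $k$ disjoint blocks of $q=\lfloor p'/k\rfloor$ indices. Independently in each block, choose an index $j$ and a sign uniformly. Let $\psi$ be the sum of the $k$ chosen vectors $\pm hv_j$.

Consider a family of laws, indexed by $\psi$, in which only the outcome laws of $N$ subjects depend on $\psi$. Suppose they do so through the tilt $AZ^{\mathsf T}\psi$ or $(A-\hat e_\delta)Z^{\mathsf T}\psi$, bounded by $1/(2K)$. We claim that
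$$4K^2Nh^2\le\log(2q)\quad\Longrightarrow\quad\text{the Bayes risk is at least }ckh^2.\tag{S4}$$

Fix the choices in all blocks but one. Let $P_0$ be the law with the remaining block set to zero, and let $P_1,\dots,P_{2q}$ correspond to its possible choices. The chi-square bound in Section S2.1 gives
$$E_0(dP_l/dP_0)^2\le(1+2K^2h^2)^N\le(2q)^{1/2}.$$
For any decoder $\hat l$, two applications of the Cauchy–Schwarz inequality give
$$\frac1{2q}\sum_lP_l(\hat l=l)\le\frac{(2q)^{1/4}}{2q}\sum_lP_0(\hat l=l)^{1/2}\le(2q)^{-1/4}\le2^{-1/4}.$$

Decode by taking the candidate $\pm h\phi_j$ nearest to $Z^{\mathsf T}\hat\psi$ in $L^2(Q_0)$, restricted to the supports in that block. Distinct candidates are at distance at least $h(2/K)^{1/2}$, so a decoding error costs at least $h^2/(2K)$ in squared distance. Sum over the disjoint blocks and use $\|Z^{\mathsf T}(\hat\psi-\psi)\|_2^2\le K|\hat\psi-\psi|^2$. This proves (S4).

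*The sampling term.* Take $e_0=\hat e_0$ and the tilt $AZ^{\mathsf T}\psi$ in both sources, so that $\mu_\delta=\hat\mu_\delta$. Choose $k=p'$, $N=m+n$ and $h=cn^{-1/2}$. For small $c$, we have $|Z^{\mathsf T}\psi|\le h(Kp)^{1/2}\le1/(2K)$, and these laws lie in $\mathcal P$. Then (S4) gives the bound $cp/n$. For RT-only estimators, the choices $N=m$ and $h=cm^{-1/2}$ give $cp/m$.

*The nuisance term.* Use the laws $\bar P_{\psi,d}$ with $d=-Z^{\mathsf T}\psi$. Their RW part does not depend on $\psi$, so $N=m$. Put $\Theta=p/(mr^2)$ and $\ell=\log(3+\Theta)$, and choose
$$h_0=\min\{p^{1/2}r,\ \omega p^{-1/2},\ (\ell/m)^{1/2}\},\qquad k=\min\{p',\lfloor p^{1/2}r/h_0\rfloor\},\qquad h=c'h_0.$$
Here $k\ge1$, and $c'>0$ is a small constant.

Localization gives $\|\phi_j\|_1\le Kp^{-1/2}$. Using the disjoint supports and $r\omega=r_{\min}^2$, we obtain
$$\|Z^{\mathsf T}\psi\|_1\le c'Kr,\qquad|Z^{\mathsf T}\psi|\le c'K^{1/2}\omega,\qquad\|Z^{\mathsf T}\psi\|_{L^2(Q_\delta)}^2\le Kkh^2\le Kc'^2r_{\min}^2.$$
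So Lemma S3 applies when $c'$ is small.

To check the condition in (S4), we show that $mh_0^2\le2\log(2p/k)$. This is clear if $mh_0^2\le1$. Otherwise $(p/k)^2\ge ph_0^2/r^2\ge\Theta$, and hence
$$mh_0^2\le\ell\le\log\{4(p/k)^2\}.$$
Also $2q\ge\max\{2,p/(Kk)\}$, so $\log(2p/k)\le C\log(2q)$. The condition therefore holds for small $c'$.

Finally, $kh_0^2\ge c\min(ph_0^2,\ p^{1/2}rh_0)$, where
$$p^{1/2}rh_0=\min\{pr^2,\ r_{\min}^2,\ r(p\ell/m)^{1/2}\},\qquad ph_0^2\ge\min(pr^2,\ r_{\min}^2,\ p/m).$$
The maximum risk is thus at least $c\,\mathcal E(r,r_{\min})$. The larger of the sampling and nuisance bounds is at least half their sum, which proves the lower bound.

For RW-only estimators, use the same family with $N=0$ and omit $(\ell/m)^{1/2}$ from $h_0$. This gives $c\min(pr^2,r_{\min}^2)$. ∎

## S3 Proof of Theorem 3

The eigenvalues of $\mathcal I_\delta$ and $nV$ lie in $[c,C]$. In particular, $\operatorname{tr}V\asymp p/n$.

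### S3.1 The efficiency bound and sufficiency

All estimates in this subsection are uniform over $\mathcal P^*$. For the nuclear norm $\|\cdot\|_*$ and any scalar function $h$,
$$\|E\{h(X)ZZ^{\mathsf T}\mid\delta\}\|_*\le Kp\,E\{|h(X)|\mid\delta\}.\tag{S5}$$

The efficient information in source $\delta$ is (Chamberlain, 1992)
$$E\left\{\frac{e_\delta(1-e_\delta)ZZ^{\mathsf T}}{(1-e_\delta)\sigma_\delta^2(1,X)+e_\delta\sigma_\delta^2(0,X)}\ \middle|\ \delta\right\}.$$
It reduces to the information of Yang et al. (2023) when the two arms have equal variances. Its eigenvalues lie in $[c,C]$, and by (S5) it differs from $\mathcal I_\delta$ by $o(p)$ in nuclear norm. The identity $M^{-1}-M'^{-1}=M^{-1}(M'-M)M'^{-1}$ then shows that the efficiency bound has trace $\operatorname{tr}V+o(p/n)$.

Let $\Sigma=\sum_iE(\epsilon_i^2Z_iZ_i^{\mathsf T})$. In either source,
$$E(\epsilon^2\mid X)=w^2E\big[(A-\hat e)^2\{\sigma^2(A,X)+(\mu-\hat\mu)^2\}\mid X\big]-(1-\delta)w^2g^2.$$
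Both this function and $we(1-\hat e)$ differ from $w\hat e(1-\hat e)$ by $O(r_e+\varepsilon_n)$ in $L^1(Q_\delta)$. By (S5), both $\Sigma$ and $J$ are within $o(np)$ of $V^{-1}$ in nuclear norm. Since $\|\Sigma\|\le Cn$ and $\|J^{-1}\|\le C/n$,
$$E\Big|J^{-1}\sum_iZ_i\epsilon_i\Big|^2=\operatorname{tr}(J^{-1}\Sigma J^{-1})=\operatorname{tr}V+o(p/n).$$
If $p\log n=o(n)$, Lemma S1 gives $\|\hat J^{-1}J-I\|=o(1)$ on $\Omega$. Hence
$$E|\hat\psi^\circ-\psi_0|^2\le\{1+o(1)\}\operatorname{tr}V.$$

Under (5), $\Theta=p/(mr^2)\to\infty$. Since $m\asymp n$,
$$\mathcal E(r,r_{\min})\le\frac pm\Big\{\frac{\log(3+\Theta)}\Theta\Big\}^{1/2}=o(p/n).$$
Theorem 1(b) and Minkowski's inequality now show that $\hat\psi_s$ is efficient. If $p\to\infty$ and $\kappa=p^{1/2}$, then $\kappa/m=o(p/n)$ and $P(\Omega_\kappa)\to1$. Theorem 1(c) gives the adaptive statement.

### S3.2 Necessity

If (5) fails, pass to a subsequence on which $r\ge c_*(p/n)^{1/2}$ for some fixed $c_*\in(0,1]$. Since $r_e\to0$, we have $r_\mu/(p/n)^{1/2}\to\infty$. Together with $p^2=o(n)$, this lets us choose $h_1$ such that
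$$nh_1^2\to\infty,\qquad ph_1\to0,\qquad p^{1/2}h_1=o(r_\mu).$$
Also put
$$L=\frac{c_*}4\Big(\frac pn\Big)^{1/2},\qquad h_2=\frac L{2(Kp)^{1/2}},\qquad d_b(X)=L\tanh(Z^{\mathsf T}b/L).$$

Give the coordinates of $(\psi,b)\in\mathbb R^{2p}$ independent priors with densities $h^{-1}\cos^2\{\pi y/(2h)\}$ on $[-h,h]$. Use $h=h_1$ for $\psi$ and $h=h_2$ for $b$. Each such density has mean zero and Fisher information $\pi^2/h^2$.

On the support of the prior,
$$|Z^{\mathsf T}\psi|\le K^{1/2}ph_1\to0,\qquad\|Z^{\mathsf T}\psi\|_{L^2(Q_\delta)}\le(Kp)^{1/2}h_1=o(r_\mu),\qquad|d_b|\le r/4=\omega r_{\max}^2/4.$$
For large $n$, Lemma S3 therefore applies to every $\bar P_{\psi,d_b}$. It suffices to bound the Bayes risk in this family, in which all tilts tend to zero uniformly.

We use the van Trees argument (Gill and Levit, 1995). Fix $\lambda\in(0,1]$ and let $V_j$ be the $j$th column of $V$. Let $\mathcal D_j$ be the derivative of the log joint density of data and parameters in the direction $(V_j,-\lambda V_j)$. The likelihood is smooth and bounded, and the prior vanishes on the boundary of its support. For any estimator with finite Bayes risk, integration by parts gives $E\{(\hat\psi_j-\psi_j)\mathcal D_j\}=V_{jj}$. Summing over $j$ and applying the Cauchy–Schwarz inequality,
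$$(\operatorname{tr}V)^2\le E|\hat\psi-\psi|^2\sum_jE\mathcal D_j^2.\tag{S6}$$

The scores of the individual subjects and of the prior are mutually orthogonal. With $\chi=\operatorname{sech}^2(Z^{\mathsf T}b/L)$, the information bound in Section S2.1 gives
$$\begin{aligned}\sum_jE\mathcal D_j^2\le{}&\{1+o(1)\}\Big[m\operatorname{tr}(V\mathcal I_1V)+nE\{w_0\hat e_0(1-\hat e_0)|VZ|^2(1-\lambda\chi)^2\mid\delta=0\}\Big]\\&+\pi^2(h_1^{-2}+\lambda^2h_2^{-2})\operatorname{tr}V^2.\end{aligned}$$
For fixed $Z$, the prior variance of $Z^{\mathsf T}b$ is at most $L^2/4$. Thus $|Z^{\mathsf T}b|\le L$ with probability at least $3/4$. Since $\operatorname{sech}^2(1)>1/3$, we get $E(\chi\mid Z)\ge1/4$. As $0\le\lambda\chi\le1$, it follows that
$$E\{(1-\lambda\chi)^2\mid Z\}\le1-\lambda/4.$$

Now use
$$m\operatorname{tr}(V\mathcal I_1V)+n\operatorname{tr}(V\mathcal I_0V)=\operatorname{tr}V,\qquad n\operatorname{tr}(V\mathcal I_0V)\ge c\operatorname{tr}V,\qquad\operatorname{tr}V^2\le\frac Cn\operatorname{tr}V.$$
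Because $nh_1^2\to\infty$ and $nh_2^2=c_*^2/(64K)$, these yield
$$\sum_jE\mathcal D_j^2\le\{1-c\lambda+C\lambda^2/c_*^2+o(1)\}\operatorname{tr}V.$$
Take $\lambda$ to be a sufficiently small constant multiple of $c_*^2$. By (S6), every estimator has maximum risk at least $\{1+cc_*^2-o(1)\}\operatorname{tr}V$ along the subsequence. No estimator is efficient. ∎

## S4 Proof of Proposition 1

Let $k=\lceil pr_{\max}^2\rceil$, so that $k=o(p)$. Put $d_0=c_0^2rp/k$ and $d=d_0\mathbf 1(G\le k)$. Then $\|d\|_1=c_0^2r$ and $\|d\|_\infty\le c_0^2\omega$. Take the law $P_\zeta\in\mathcal P^*$ from the proof of Lemma S3, with $\psi=0$ and $\zeta\equiv1$. Under this law, $\psi_0=0$ and $g=\hat e_0(1-\hat e_0)d$.

The matrices $\hat J_0$ and $\hat J_1$ are diagonal. On $\Omega$, we have $\eta_j\ge cd_0p^{-1/2}$ for $j\le k$, and $\eta_j=0$ for $j>k$. So $n\hat J^{-1}\eta$ is supported on the first $k$ coordinates, and its squared norm is at least
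$$cd_0^2k/p\ge c\min(pr^2,r_{\min}^2).$$
Let $\Delta=\hat\psi_{\rm eff}-\hat\psi_{\rm rt}$, and use the subscript $>k$ for the last $p-k$ coordinates. The noise terms of both estimators are $O_P\{(p/m)^{1/2}\}$. By (3) and the hypothesis,
$$\frac{|\Delta|}{(p/m)^{1/2}}\to\infty\ \text{in probability},\qquad|\Delta_{>k}|=O_P\{(p/m)^{1/2}\}.\tag{S7}$$

Write $\hat\psi_{\rm rt}=\hat J_1^{-1}U$, where $U=\sum_{\mathcal A}Z_i\epsilon_i$. In the trial, $E(\epsilon^2\mid X)=w_1e_1(1-e_1)$, so $E|U|^2\asymp mp$. Moreover,
$$\operatorname{var}(|U|^2)\le mE|Z\epsilon|^4+2m^2\operatorname{tr}\big[\{E(\epsilon^2ZZ^{\mathsf T})\}^2\big]\le C(mp^2+m^2p)=o(m^2p^2).$$
Hence $|\hat\psi_{\rm rt}|^2\asymp p/m$ with probability tending to one. The first $k$ coordinates contribute only $O_P(k/m)$, so
$$|(\hat\psi_{\rm rt})_{>k}|=\{1-o_P(1)\}|\hat\psi_{\rm rt}|.\tag{S8}$$

Both estimators in the proposition have the form $\hat\psi_{\rm rt}+\Lambda\Delta$, with
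$$\Lambda=\lambda I\qquad\text{or}\qquad\Lambda=\lambda(\hat J_1+\lambda\hat J_0)^{-1}\hat J.$$
On $\Omega$, the matrix $\Lambda$ is diagonal and nonnegative, and its largest entry is at most $C$ times its smallest.

If $|\hat\psi^{(\lambda)}|>|\hat\psi_{\rm rt}|$, there is nothing to prove. Otherwise $|\Lambda\Delta|\le2|\hat\psi_{\rm rt}|$, so $\|\Lambda\|\le2C|\hat\psi_{\rm rt}|/|\Delta|$. This bound does not depend on $\lambda$, and it is $o_P(1)$ by (S7). Using (S7) and (S8),
$$|\hat\psi^{(\lambda)}|\ge|(\hat\psi_{\rm rt})_{>k}|-\|\Lambda\|\,|\Delta_{>k}|\ge\{1-o_P(1)\}|\hat\psi_{\rm rt}|.\qquad∎$$
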